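\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assmp}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\SW}{\Sigma_{\mathcal W}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\e}{\varepsilon}
\newcommand{\csb}{c_{\mathsf{sb}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\op}[1]{\lVert #1\rVert_{\mathsf{op}}}
\newcommand{\Lp}[2]{\lVert #1\rVert_{L^{#2}}}
\newcommand{\se}[1]{\lVert #1\rVert_{\psi_1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
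\newcommand{\goal}[1]{\begin{center}\fbox{\parbox{0.93\textwidth}{#1}}\end{center}}
\DeclareMathOperator{\tr}{\mathsf{tr}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}
\allowdisplaybreaks

\begin{document}
\title{Exact CLT Risk and Sharp Burn-In for Linear System Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Zhou and Tu recently showed that the parameter error of ordinary least squares (OLS) for a $d$-dimensional linear dynamical system eventually follows the instance-specific rate given by the central limit theorem (CLT). Their guarantee needs up to order $d^3$ trajectories in Frobenius norm, and it loses a factor $\log^2 d$ in operator norm. We determine when the CLT rate sets in. Let $n$ be the effective sample size, and let $r$ be the larger of the effective ranks of the noise covariance and the inverse state covariance. The mean squared Frobenius error equals its CLT value times $1+O(d^2/(rn))$. The mean squared operator norm error equals its CLT value times $1+o(1)$ as soon as $n\gg d^2/r$. At the same threshold, the CLT value bounds the error up to a constant in every unitarily invariant norm. These results cover both stable systems and arbitrary systems observed along many trajectories, under fewer assumptions on the noise. A matching lower bound shows that the threshold $d^2/r$ is optimal for OLS and is caused by its bias. For many trajectories, we give an exactly unbiased estimator whose threshold is of order $d$.
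\end{abstract}

\maketitle

\section{Introduction}

Estimating the transition matrix of a linear dynamical system (LDS) from observed states is a basic task in control and time series analysis, and ordinary least squares (OLS) is the usual method. Its worst-case finite-sample rates are well understood \cite{SMTJR,SR,JP,TFS}. On a particular instance, however, those rates can be far larger than the error predicted by the central limit theorem (CLT).

Zhou and Tu \cite{ZT} exhibited this gap and proved finite-sample bounds whose leading term has the CLT form, both for stable systems and for many independent trajectories. Their work leaves three questions open. First, their Frobenius bound reaches the CLT value only after a burn-in that can be cubic in the state dimension $d$, and they ask whether their burn-in conditions are sharp. Second, their operator norm bound exceeds the CLT value by a factor $\log^2 d$, and without stability it needs more trajectories as the trajectories get longer. They ask whether these losses can be removed. Third, they ask for a theory in general Schatten norms.

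We answer these questions. The accuracy of the CLT prediction is governed by the single number $d^2/(rn)$, where $n$ is an effective sample size and $r\in[1,d]$ is an effective rank. This number bounds the relative error of the prediction in Frobenius norm, and the bound is attained. When it tends to zero, the prediction is also exact in operator norm, including the constant. When it is bounded, the risk is at most a constant times the prediction in every Schatten norm. Thus the worst-case burn-in is quadratic in $d$, and for isotropic noise it is linear. The quadratic cost is specific to OLS: with many trajectories, a reweighted estimator needs only linear burn-in.

The proofs start from the error decomposition of \cite{ZT} and treat both of its terms differently. We compare the leading martingale directly with a Gaussian matrix, which avoids the logarithm in the noncommutative Burkholder inequality. We bound the remainder in whitened coordinates and transfer the bound to the original coordinates by an inequality that gains a factor $\sqrt r$. In Frobenius norm, we also use cancellation in the cross term.

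Section~\ref{sec:bg} sets up the problem and Section~\ref{sec:main} states the results. Section~\ref{sec:ideas} presents the tools and deduces the upper bounds from them, and Section~\ref{sec:concl} lists what remains open. The appendices contain all remaining proofs.

\subsection{Related Work}

The closest work is \cite{ZT}, which to our knowledge has the best previous instance-specific bounds on the parameter error. We compare with it after each theorem. The bounds in \cite{SMTJR,SR,JP} see the state covariance through its extreme eigenvalues, while \cite{ZTPM,TFS} concern the excess risk. Recent work also treats confidence regions for multi-output models \cite{SBKD} and heavy-tailed noise \cite{YS}. These papers do not aim at the CLT value of the parameter risk.

The bias of OLS in vector autoregressions is a classical topic. Its fixed-dimension expansion appears in \cite{YK}, and its growth with the dimension is studied in \cite{AHT,LS}. Our lower bound rests on the same effect. It adds a non-asymptotic remainder estimate and a choice of coordinates in which the bias is as harmful as possible.

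Several techniques are borrowed. The control of inverse covariances follows \cite{Mou,TFS}. We use Talagrand's majorizing measure and comparison theorems \cite{Tal}, the latter in the form given in \cite{vH}. Gaussian approximation through a soft maximum goes back to \cite{Cha,CCK}. We apply it along a chaining tree; such trees are also used to approximate suprema in \cite{DNOS}. The unbiased estimator combines regressions at a single time \cite{FM,DMMRT}, standard cross-fitting, and the idea of removing bias with predictable weights \cite{DMST}.

\section{Background and Problem Statement}\label{sec:bg}

We observe $m$ independent trajectories $(x^{(i)}_t)_{t=1}^{T+1}$ of the system
\[
x_{t+1}=Ax_t+w_t\in\R^d,\qquad x_0=0,
\]
where the $w_t$ are i.i.d.\ and centered, with covariance $\SW\succ0$. Put $N:=mT$. An unlabelled sum runs over all trajectories and all times $1\le t\le T$, and we drop the trajectory index. The OLS estimator is
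\[
\hat A:=\Big(\sum x_{t+1}x_t^\T\Big)\Big(\sum x_tx_t^\T\Big)^{-1}.
\]
We write $\Sigma_t:=\sum_{k=0}^{t-1}A^k\SW(A^k)^\T$ and $\Gamma_k:=k^{-1}\sum_{t=1}^k\Sigma_t$. Both sequences are nondecreasing. If $A$ is strictly stable, meaning that its spectral radius is below one, they have a common limit $\Sigma_\infty$.

\subsection{The CLT Benchmark}

Let $G$ be a $d\times d$ matrix of independent standard Gaussians. The CLT approximates the law of $\hat A-A$ by that of $N^{-1/2}\SW^{1/2}G\Gamma_T^{-1/2}$; see \cite[Section 2.1]{ZT}. For a norm $\norm\cdot$ on matrices, we define the \emph{CLT risk} and the \emph{risk ratio} by
\[
\gamma:=\frac1N\,\E\norm{\SW^{1/2}G\Gamma_T^{-1/2}}^2,\qquad \cR:=\frac{\E\norm{\hat A-A}^2}{\gamma}.
\]
Subscripts indicate the norm. A direct computation and \cite[Proposition 2.1]{ZT} give
\[
\gamma_F=\frac{\tr(\SW)\tr(\Gamma_T^{-1})}{mT},\qquad
\gamma_{\mathsf{op}}\asymp\frac{\op{\SW}\tr(\Gamma_T^{-1})+\tr(\SW)\op{\Gamma_T^{-1}}}{mT}.
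\]
A norm is \emph{unitarily invariant} if it depends only on the singular values. All Schatten norms are of this kind.

\goal{\textbf{Goal 1:} Find the sample size that is needed for $|\cR_F-1|\le\e$.\\[3pt]
\textbf{Goal 2:} Find the sample size at which $\cR_{\mathsf{op}}$ approaches one, and at which $\cR$ is bounded for all unitarily invariant norms.}

The answers involve two parameters of the instance.

\begin{defn}[Effective rank and sample size]
Let
\[
r_1:=\frac{\tr(\SW)}{\op{\SW}},\qquad r_2:=\frac{\tr(\Gamma_T^{-1})}{\op{\Gamma_T^{-1}}},\qquad r:=\max\{r_1,r_2\}.
\]
If $A$ is strictly stable and $\Gamma_k\succeq\frac14\Sigma_\infty$ for some $k\le T$, let $\tau$ be the least such $k$. Otherwise let $\tau:=T$. The effective sample size is $n:=mT/\tau$.
\end{defn}

This definition covers both regimes of \cite{ZT} at once.
\begin{enumerate}
\item[(i)] \underline{Many trajectories:} $n\ge m$ for every $A$ and every $T$.
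\item[(ii)] \underline{Stable dynamics:} suppose $\op{A^k}\le M_A\rho^k$ for all $k\ge0$, with $\rho<1$. By \cite[Proposition 4.5]{ZT}, $\Gamma_k\succeq\frac14\Sigma_\infty$ once $k\ge\kappa(A)$, where
\[
\kappa(A):=2\Big\lceil\frac{\log(2\chi)}{2\log(1/\rho)}\Big\rceil\lesssim\frac{\log(2\chi)}{1-\rho},\qquad
\chi:=\frac{M_A^2\op{\SW}}{(1-\rho^2)\lambda_{\min}(\Sigma_\infty)}\ge1 .
\]
Hence $n\ge mT/\kappa(A)$. A single trajectory is allowed.
\end{enumerate}

\subsection{Assumptions and Notation}

\begin{assmp}[Sub-Gaussian noise]\label{as:sg}
For all $v\in\R^d$, $\E\exp\ip{v}{\SW^{-1/2}w_t}\le\exp(\nu^2|v|^2/2)$.
\end{assmp}

\begin{assmp}[Trajectory small-ball \cite{TFS}]\label{as:sb}
There are $\csb\ge1$ and $\alpha\in(0,1]$ such that, for all $v\ne0$, $\e>0$ and $1\le j\le T/\tau$,
\[
\Pr\Big(\frac1\tau\sum_{t=(j-1)\tau+1}^{j\tau}\ip{v}{x_t}^2\le\e\,v^\T\Gamma_\tau v\ \Big|\ x_0,\dots,x_{(j-1)\tau}\Big)\le(\csb\e)^\alpha\quad\text{a.s.}
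\]
\end{assmp}

These are Assumptions 2.2 and 2.4 of \cite{ZT}, the second for one window length only. Gaussian noise satisfies them with $\nu=1$ and universal $\csb,\alpha$ \cite[Lemma 2.5]{ZT}. We do not need their Assumption 2.3, which asks for independent coordinates or a log-Sobolev inequality.

Throughout, $C$ is a sufficiently large constant and $c>0$ a sufficiently small one. These constants, and those hidden in $\lesssim$ and $\asymp$, depend only on $(\csb,\alpha)$. Note that $\nu\ge1$. We write $|\cdot|$ for the Euclidean norm and $\se{X}:=\inf\{u>0:\E e^{|X|/u}\le2\}$. For a random scalar or matrix, $\Lp{X}{p}:=(\E\op{X}^p)^{1/p}$. For a seminorm $f$ on a Euclidean space, $\mu_f:=\E f(G)$, where $G$ is standard Gaussian in that space.

\section{Main Results}\label{sec:main}

Assumptions~\ref{as:sg} and~\ref{as:sb} are in force from now on. We begin with Goal 1.

\begin{thm}[Frobenius norm]\label{thm:F}
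If $n\ge C\nu^4d$, then
\[
\Big|\,\E\norm{\hat A-A}_F^2-\frac{\tr(\SW)\tr(\Gamma_T^{-1})}{mT}\Big|\ \lesssim\ \frac{\nu^6d^2}{rn}\cdot\frac{\tr(\SW)\tr(\Gamma_T^{-1})}{mT}.
\]
\end{thm}

For $\e\in(0,1)$, the sufficient conditions for $\cR_F\le1+\e$ with many trajectories compare as follows:
\[
\text{\cite[Theorem 3.1]{ZT}:}\quad m\ge\frac{C\nu^6d^3}{r_1r_2\,\e^2},\qquad\qquad
\text{Theorem~\ref{thm:F}:}\quad m\ge\frac{C\nu^6d^2}{r\,\e}.
\]
The gain is a factor $d/(\e\min\{r_1,r_2\})$, and the new estimate is two-sided. If the noise is isotropic, then $r=d$ and $n\ge C\nu^6d/\e$ suffices for every $A$. Next comes Goal 2.

\begin{thm}[Operator and unitarily invariant norms]\label{thm:op}
Suppose $n\ge C\nu^4d$, and let $\e\in(0,1)$.
\begin{enumerate}
\item[(i)] For every unitarily invariant norm, $\cR\lesssim\nu^2+\nu^6d^2/(rn)$.
\item[(ii)] If $n\ge C\big(\nu^6\e^{-2}d^2/r+\nu^{16}\e^{-9}d\big)$, then
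\[
(1-\e)\,\gamma_{\mathsf{op}}\le\E\op{\hat A-A}^2\le(1+\e)\,\gamma_{\mathsf{op}}.
\]
\item[(iii)] If $n\ge C\nu^{16}\e^{-9}d^2$, then $|\cR-1|\le\e$ for every unitarily invariant norm.
\end{enumerate}
\end{thm}

Since $d\le d^2/r$, part (ii) says that for fixed $\nu,\csb,\alpha$ we have $\cR_{\mathsf{op}}\to1$ whenever $d^2/(rn)\to0$. The bound in \cite[Theorem 3.2(i)]{ZT} has three terms. The first is of order $\log^2(d)\gamma_{\mathsf{op}}$. The second forces $m$ to grow like $T^{2/(\log d-2)}$. The third is of order $\nu^6d^2\gamma_{\mathsf{op}}/(rm)$. Theorem~\ref{thm:op} replaces the logarithm by the exact constant, deletes the second term, and drops the restriction $d\ge8$. This comparison is for fixed $\nu$; the power $\nu^{16}$ is higher than any in \cite{ZT}. The third term cannot be improved, by the next result.

\begin{thm}[The burn-in is sharp]\label{thm:lb}
Let $d,s,h,T$ be integers with $1\le s\le d/2$, $T\ge3$ and $2\le h\le T$. There is a strictly stable instance with Gaussian noise, $s\le r\le s+1$ and $h/4\le\tau\le h$, for which the following holds whenever $n\ge Cd$. For every unitarily invariant norm,
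\[
\cR\ \ge\ \frac{\norm{\E\hat A-A}^2}{\gamma}\ \gtrsim\ \frac{d^2}{rn}.
\]
If moreover $s\le cd$, then $\cR_F-1\asymp d^2/(rn)$.
\end{thm}

Taking $h=T$ gives $n\asymp m$, and taking $m=1$ gives a single stable trajectory. In both regimes, therefore, the threshold $d^2/r$ is optimal in the worst case over instances with given parameters. In Frobenius norm, for $r\le cd$, the dependence on $\e$ is optimal as well.

\begin{rmk}[Comparison for stable dynamics]
For stable systems, the last terms in \cite[Theorems 3.1(ii) and 3.2(ii)]{ZT} have $\vartheta:=M_A(1-\rho)^{-1}(\op{\SW}/\lambda_{\min}(\Sigma_\infty))^{1/2}$ where we have $\tau$. This factor should be $\vartheta^2$: the proof of their Lemma 4.3 bounds an operator norm by $\vartheta$ and needs the square of that norm. Since $\vartheta^2\asymp\chi/(1-\rho)$, our bounds reduce the dependence on $\chi$ from linear to logarithmic.

The first power of $\vartheta$ is in fact impossible. In Theorem~\ref{thm:lb}, fix $s=1$, a large $d$ and $m\ge Cd$, take $T=\max\{h,\kappa(A)\}$, and let $h\to\infty$. The instance in Appendix~\ref{app:lb} has $\vartheta=O(\sqrt h)$ and $\kappa(A)=O(h)$. So $\vartheta/(mT)\to0$, while $n$ stays bounded and $\cR_F$ stays away from one.
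\end{rmk}

Theorem~\ref{thm:lb} identifies bias as the obstacle, and with many trajectories the bias can be removed. Let $m$ be even, and split the trajectories into two halves $a\in\{1,2\}$. Let $\hat\Sigma_{a,t}$ be the average of $x_tx_t^\T$ over half $a$. Let $\hat A_{a,t}$ be the OLS estimate that uses only the transitions $x_t\to x_{t+1}$ in that half. Define
\[
\check A:=\frac12\sum_{a=1}^2\Big(\sum_{t=1}^T\hat A_{a,t}\,\hat\Sigma_{3-a,t}\Big)\Big(\sum_{t=1}^T\hat\Sigma_{3-a,t}\Big)^{-1},
\qquad \check\cR:=\frac{\E\norm{\check A-A}^2}{\gamma}.
\]
For this estimator we also need a small-ball bound at each single time:
\begin{equation}\label{eq:sb1}
\Pr\big(\ip{v}{x_t}^2\le\e\,v^\T\Sigma_tv\big)\le(\csb\e)^\alpha\qquad(v\ne0,\ \e>0,\ 1\le t\le T).
\end{equation}
It holds with universal constants for log-concave noise, because a log-concave density on $\R$ with unit variance is at most one.

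\begin{thm}[Linear burn-in without bias]\label{thm:unb}
Suppose \eqref{eq:sb1} holds and $m\ge C\nu^4d$ is even. Then $\E\check A=A$, and $\check\cR\lesssim\nu^2$ for every norm on $\R^{d\times d}$. For $\e\in(0,1)$, we have $|\check\cR_F-1|\le\e$ if $m\ge C\nu^6\e^{-2}d$, and $|\check\cR_{\mathsf{op}}-1|\le\e$ if $m\ge C\nu^{16}\e^{-9}d$.
\end{thm}

No estimator has such a guarantee for $m<d$. Indeed, when $T=1$ the data then carry no information about $A$ on a nontrivial subspace, whereas $\gamma$ does not depend on $A$.

\section{Proof Ideas: Error Expansion and Technical Tools}\label{sec:ideas}

Put $B_1:=\SW^{1/2}$ and $B_2:=\Gamma_T^{-1/2}$. Whiten the noise and the state by $\xi_t:=B_1^{-1}w_t$ and $z_t:=B_2x_t$, and define
\[
M:=\frac1{\sqrt N}\sum\xi_tz_t^\T,\qquad S:=\frac1N\sum z_tz_t^\T,\qquad E:=S-I .
\]
Then $\E E=0$ and $\sqrt N(\hat A-A)=B_1MS^{-1}B_2$. We expand
\begin{equation}\label{eq:exp}
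MS^{-1}=M+R,\qquad R:=-MES^{-1}=-ME+R',\qquad R':=ME^2S^{-1}.
\end{equation}
The split into $M$ and $R$ is the decomposition of \cite{ZT}. With $f(X):=\norm{B_1XB_2}$, the risk ratio is $\cR=\E f(M+R)^2/\E f(G)^2$.

\subsection{Analysis of the Martingale Term}

Martingale differences are orthogonal, so $\E\ip{\Theta}{M}^2=\norm\Theta_F^2$ for every matrix $\Theta$. Thus $M$ has the same covariance as $G$. Moreover, if we stop the martingale before its quadratic variation becomes large, it is a sub-Gaussian vector in $\R^{d\times d}$. This yields a comparison with $G$ in every norm. To get the exact constant, we cut the trajectories into independent pieces and replace the pieces by Gaussians one at a time.

\begin{prop}\label{prop:M}
Suppose $n\ge C\nu^4d$, and let $f$ be any norm on $\R^{d\times d}$.
\begin{enumerate}
\item[(i)] $\Lp{f(M)}{8}\lesssim\nu\mu_f$. In particular, $\Lp{M}{8}\lesssim\nu\sqrt d$.
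\item[(ii)] Let $D:=d$ if $f(X)=\op{B_1XB_2}$, and $D:=d^2$ otherwise. If $\e\in(0,1)$ and $n\ge C\nu^{16}\e^{-9}D$, then $\big|\Lp{f(M)}{2}-\Lp{f(G)}{2}\big|\le\e\Lp{f(G)}{2}$.
\end{enumerate}
\end{prop}

\subsection{Analysis of the Remainder}

\begin{lem}\label{lem:mom}
If $n\ge C\nu^4d$, then $\Lp{E}{32}\lesssim\nu^2\sqrt{d/n}$ and $\Lp{S^{-1}}{32}\lesssim1$. Moreover, for all unit vectors $u,v,v'$,
\begin{equation}\label{eq:third}
\big|\E\big[(u^\T Mv)(u^\T Mv')(v'^\T Ev)\big]\big|\lesssim\nu^6/n .
\end{equation}
\end{lem}

H\"older's inequality alone would give order $n^{-1/2}$ in \eqref{eq:third}. The extra cancellation is what improves $\e^{-2}$ to $\e^{-1}$ in the Frobenius burn-in. The next lemma converts bounds in whitened coordinates into bounds relative to the CLT risk.

\begin{lem}\label{lem:ui}
Let $f(X)=\norm{B_1XB_2}$ for a unitarily invariant norm. Then $f(X)\le4r^{-1/2}\mu_f\op{X}$ for all $X$.
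\end{lem}

By H\"older's inequality, Proposition~\ref{prop:M}(i) and Lemma~\ref{lem:mom},
\begin{equation}\label{eq:R}
\Lp{R}{2}\lesssim\frac{\nu^3d}{\sqrt n},\qquad\Lp{R'}{2}\lesssim\frac{\nu^5d^{3/2}}{n}.
\end{equation}
For $f$ as in Lemma~\ref{lem:ui}, it follows that
\begin{equation}\label{eq:fR}
\Lp{f(R)}{2}\lesssim\frac{\nu^3d}{\sqrt{rn}}\,\mu_f,\qquad\Lp{f(R')}{2}\lesssim\frac{\nu^5d^{3/2}}{\sqrt r\,n}\,\mu_f.
\end{equation}

\subsection{Combining the Estimates}

\begin{proof}[Proof of Theorem~\ref{thm:F}]
Here $f(X)=\norm{B_1XB_2}_F$ comes from an inner product $\ip\cdot\cdot_f$. Let $(b_i,u_i)$ and $(c_j,v_j)$ be orthonormal eigenpairs of $B_1$ and $B_2$. Then $\E f(M)^2=\E f(G)^2=\sum_{i,j}b_i^2c_j^2$. By \eqref{eq:third},
\[
|\E\ip{M}{ME}_f|=\Big|\sum_{i,j,l}b_i^2c_j^2\,\E\big[(u_i^\T Mv_j)(u_i^\T Mv_l)(v_l^\T Ev_j)\big]\Big|\lesssim\frac{\nu^6d}{n}\,\E f(G)^2 .
\]
Expand $f(M+R)^2=f(M)^2-2\ip{M}{ME}_f+2\ip{M}{R'}_f+f(R)^2$, and bound the third term by Cauchy--Schwarz and \eqref{eq:fR}. Since $r\le d$, we obtain
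\begin{equation}\label{eq:Fexp}
\Big|\cR_F-1-\frac{\E f(R)^2}{\E f(G)^2}\Big|\lesssim\frac{\nu^6d}{n}+\frac{\nu^5d^{3/2}}{\sqrt r\,n}\lesssim\sqrt{\frac rd}\cdot\frac{\nu^6d^2}{rn}.
\end{equation}
The first bound in \eqref{eq:fR} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:op}]
The triangle inequality and \eqref{eq:fR} give
\[
\Big|\sqrt\cR-\frac{\Lp{f(M)}{2}}{\Lp{f(G)}{2}}\Big|\lesssim\frac{\nu^3d}{\sqrt{rn}}.
\]
Part (i) now follows from Proposition~\ref{prop:M}(i). Under the hypothesis of (ii) or (iii), the left side is at most $\e/6$. Proposition~\ref{prop:M}(ii), applied with $\e/6$, then gives $|\sqrt\cR-1|\le\e/3$. Hence $|\cR-1|\le\e$.
\end{proof}

\section{Conclusion and Future Work}\label{sec:concl}

The CLT describes the risk of OLS in Frobenius and operator norm once the effective sample size is large compared with $d^2/r$, and in general no sooner. Three points remain open. For other unitarily invariant norms, we prove a constant-factor upper bound at $d^2/r$, but the exact constant only at $d^2$. The powers of $\nu$ and $\e$ in Theorem~\ref{thm:op}(ii) are probably not optimal. Finally, Theorem~\ref{thm:unb} uses independent trajectories, and we do not know whether $n\gtrsim d$ suffices for some estimator from a single stable trajectory.

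\appendix

\section{Supporting Proofs for the Remainder}\label{app:rem}

We use Bernstein's inequality and standard net bounds as in \cite{Ver}. Two general probabilistic lemmas are proved in Appendix~\ref{app:misc}. By Assumption~\ref{as:sg}, every linear form $\ell$ in the noise satisfies $\Lp{\ell}{p}\lesssim\nu\sqrt p\,\Lp{\ell}{2}$. Hence every sum $Q$ of squares of such forms satisfies
\begin{equation}\label{eq:Q}
\Lp{Q}{p}\lesssim\nu^2p\,\E Q\qquad(p\ge1).
\end{equation}

\subsection{A block decomposition}

Split each trajectory into blocks $I_j:=\{(j-1)\tau+1,\dots,\min(j\tau,T)\}$, and assign the noise $w_0$ to the first block. There are at most $2n$ blocks in all. For $t\in I_j$ and $0\le l<j$, let $z_t^{[l]}$ be the part of $z_t=B_2\sum_{s<t}A^{t-1-s}w_s$ that comes from noise in block $j-l$. With $\omega:=\sqrt{3/4}$, we claim that
\begin{equation}\label{eq:decay}
\frac1\tau\sum_{t\in I_j}\Cov(z_t^{[l]})\preceq6\,\omega^{2l}I .
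\end{equation}
If $\tau=T$, each trajectory has one block and the left side equals $I$. Otherwise $\Sigma_\tau\succeq\Gamma_\tau\succeq\frac14\Sigma_\infty$, so
\[
A^\tau\Sigma_\infty(A^\tau)^\T=\Sigma_\infty-\Sigma_\tau\preceq\omega^2\Sigma_\infty,\qquad\Sigma_\infty\preceq4\Gamma_T.
\]
Only powers $A^k$ with $k\ge(l-1)_+\tau$ occur in $z_t^{[l]}$. Its covariance is thus at most $4\omega^{2(l-1)_+}I$, which proves \eqref{eq:decay}.

A \emph{local sum} over a set $\cJ$ of blocks is a random variable $U=\sum_{j\in\cJ}\sum_{0\le l,l'<j}U_{j,l,l'}$ with the following properties. Each term is centered, depends only on the noise in blocks $j-l$ and $j-l'$ of the trajectory containing block $j$, and satisfies $\se{U_{j,l,l'}}\lesssim\nu^2\omega^{l+l'}$.

\begin{lem}\label{lem:local}
Local sums satisfy $\Lp{U}{p}\lesssim\nu^2(\sqrt{p|\cJ|}+p)$ for $p\ge1$. Any three local sums satisfy $|\E[UU'U'']|\lesssim\nu^6n$.
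\end{lem}

\begin{proof}
Fix $(l,l')$. If $l=l'$, the terms are independent. Otherwise, two distinct terms share a block only if they lie in one trajectory and their indices differ by $|l-l'|$. The parity of $\lfloor j/|l-l'|\rfloor$ therefore splits them into two families of independent variables. Apply Bernstein's inequality to each family and sum over $(l,l')$. This proves the first claim.

For the second, fix all six lags. A product of three terms has mean zero if one of them shares no block with the other two. Otherwise the three terms are connected through shared blocks. The index of the first then leaves at most $48$ choices for the other two, since there are three spanning trees and four possible coincidences for each edge. By H\"older's inequality, each such product has mean $\lesssim\nu^6\omega^{\lambda}$ in absolute value, where $\lambda$ is the sum of the lags. Sum over the at most $2n$ first indices and then over the lags.
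\end{proof}

A \emph{thinning} is a process $y_t=\sum_{l\in\mathcal L_j}z_t^{[l]}$, $t\in I_j$, for deterministic sets of lags $\mathcal L_j$. The process $z_t$ itself is one.

\begin{lem}\label{lem:thin}
Let $y_t$ be a thinning and $V:=N^{-1}\sum y_ty_t^\T$. If $|u|=|v|=\norm\Theta_F=1$, then
\[
\frac1{\sqrt\tau}\sum_{j\in\cJ}\sum_{t\in I_j}\ip{\xi_t}{\Theta y_t}\qquad\text{and}\qquad n\,u^\T(V-\E V)v
\]
are local sums, over $\cJ$ and over all blocks respectively. Moreover, for $p\ge1$,
\begin{equation}\label{eq:cov}
\Lp{V-\E V}{p}\lesssim\nu^2\Big(\sqrt{\frac{d+p}{n}}+\frac{d+p}{n}\Big).
\end{equation}
\end{lem}

\begin{proof}
The terms of the first sum are $\tau^{-1/2}\sum_{t\in I_j}\ip{\xi_t}{\Theta z_t^{[l]}}$, with $l'=0$. By Lemma~\ref{lem:mart} in dimension one, \eqref{eq:Q} and \eqref{eq:decay}, such a term has $L^p$ norm
\[
\lesssim\nu\sqrt p\,\Big\lVert\frac1\tau\sum_{t\in I_j}|\Theta z_t^{[l]}|^2\Big\rVert_{L^{2p}}^{1/2}\lesssim\nu^2p\,\omega^l .
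\]
The terms of the second sum are the centered versions of $\tau^{-1}\sum_{t\in I_j}\ip{u}{z_t^{[l]}}\ip{v}{z_t^{[l']}}$. By Cauchy--Schwarz, \eqref{eq:Q} and \eqref{eq:decay}, their $L^p$ norms are $\lesssim\nu^2p\,\omega^{l+l'}$. These are the required $\psi_1$ bounds.

Finally, $\op{V-\E V}$ is at most twice the maximum of $|v^\T(V-\E V)v|$ over a net of at most $9^d$ unit vectors. The $L^{d+p}$ norm of that maximum is at most $9$ times the largest individual $L^{d+p}$ norm. Lemma~\ref{lem:local} now gives \eqref{eq:cov}.
\end{proof}

\subsection{Moment bounds}

\begin{proof}[Proof of Lemma~\ref{lem:mom}]
The bound on $E$ is \eqref{eq:cov} with $y_t=z_t$. The variables $\sqrt n\,u^\T Mv$, $\sqrt n\,u^\T Mv'$ and $n\,v'^\T Ev$ are local sums, so Lemma~\ref{lem:local} gives \eqref{eq:third}.

For $S^{-1}$, fix a unit vector $v$ and put $Y_j:=\tau^{-1}\sum_{t\in I_j}\ip{v}{z_t}^2$ for each block of full length. There are at least $n/2$ such blocks. The definition of $\tau$ ensures $\Gamma_\tau\succeq\frac14\Gamma_T$. Assumption~\ref{as:sb} thus gives $\Pr(Y_j\le\e\mid\text{past})\le(4\csb\e)^\alpha$, and so
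\[
\E[e^{-Y_j/\e}\mid\text{past}]\le\int_0^\infty(4\csb\e u)^\alpha e^{-u}\,du\le(4\csb\e)^\alpha .
\]
Since $nv^\T Sv\ge\sum_jY_j$, Markov's inequality yields, for $\e\le c$,
\[
\Pr(v^\T Sv\le\e)\le e^n(4\csb\e)^{\alpha n/2}\le\e^{\alpha n/4}.
\]
Take an $\e/2$-net of the sphere with at most $(5/\e)^d$ points. If $\op S\le1/\e$ and $\lambda_{\min}(S)\le\e/4$, then some net point has $|S^{1/2}v|\le\sqrt\e$. Also $\Lp{S}{33}\lesssim1$ by \eqref{eq:cov}. Hence, for $n\ge Cd$,
\[
\Pr(\lambda_{\min}(S)\le\e/4)\lesssim\e^{33}+(5/\e)^d\e^{\alpha n/4}\lesssim\e^{33}.
\]
So $S$ is almost surely invertible, and integrating the tail gives $\Lp{S^{-1}}{32}\lesssim1$.
\end{proof}

\subsection{Return to the original coordinates}

\begin{proof}[Proof of Lemma~\ref{lem:ui}]
By rotation and transposition, we may assume that $r=r_1$, $B_1=\diag(b_i)$ and $B_2=\diag(c_i)$, with both sequences nonincreasing. We use three facts from \cite[Chapter IV]{Bha}. Unitarily invariant norms are monotone under weak majorization of singular values. They do not increase when the off-diagonal entries are deleted. The singular values of a product are weakly majorized by the products of the ordered singular values. The first and third facts give
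\[
f(X)\le\op X\,\norm{\diag(b_ic_i)}\le2\op X\,\norm{\diag(b_{2i-1}c_{2i-1})},
\]
where entries with index above $d$ are zero. The second step splits the diagonal into odd and even indices.

Let $g_i$ be the columns of $G$, and let $\delta_i$ be the distance from $B_1g_i$ to the span of $B_1g_1,\dots,B_1g_{i-1}$. The triangular factor in the QR decomposition of $B_1GB_2$ has diagonal $(c_i\delta_i)$. By the second fact and Jensen's inequality, $\mu_f\ge\norm{\diag(c_i\E\delta_i)}$.

Given the earlier columns, $\delta_i=|\Pi B_1g_i|$ for an orthogonal projection $\Pi$ of rank $d-i+1$. Every fixed matrix $P$ satisfies $\E|Pg_i|\ge\sqrt{2/\pi}\,\norm P_F$. Therefore
\[
\frac\pi2(\E\delta_i)^2\ge\sum_{j\ge i}b_j^2\ge\max\{(r-i+1)b_1^2,\ i\,b_{2i-1}^2\}\ge\frac r2\,b_{2i-1}^2 .
\]
Since $c_i\ge c_{2i-1}$, we get $\mu_f\ge\sqrt{r/\pi}\,\norm{\diag(b_{2i-1}c_{2i-1})}$. The lemma follows because $2\sqrt\pi<4$.
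\end{proof}

\section{Supporting Proofs for the Martingale Term}\label{app:M}

\begin{proof}[Proof of Proposition~\ref{prop:M}]
Part (i) follows from Lemma~\ref{lem:mart}, since $\Lp{S}{16}\lesssim1$ and $\E\op G\le2\sqrt d$. We prove (ii) in three steps.

\emph{Step 1: discretization.} There is a finite symmetric set $\cT$ of matrices such that $f_0:=\max_{\Theta\in\cT}\ip\Theta\cdot$ satisfies $(1-\e/4)f\le f_0\le f$, and $|\cT|\le2^k$ with $d\le k\lesssim D\log(2/\e)$. For a general norm, take a net of the dual unit ball. For $f(X)=\op{B_1XB_2}$, take the matrices $\pm B_1uv^\T B_2$ with $u,v$ in an $\e/8$-net of the unit sphere. It suffices to show that
\begin{equation}\label{eq:goalM}
\big|\Lp{f_0(M)}{2}-\Lp{f_0(G)}{2}\big|\lesssim\nu^2(k/n)^{1/8}\mu_{f_0},
\end{equation}
because the hypothesis on $n$ makes $\nu^2(k/n)^{1/8}\le c\e$.

\emph{Step 2: independent pieces.} Put $L:=\lceil(n/k)^{1/4}\rceil$. Group the blocks of each trajectory into consecutive runs of $L$ blocks, the last run possibly shorter. Let $\tilde z_t$ be the part of $z_t$ that comes from noise in the run containing $t$, and put $y_t:=z_t-\tilde z_t$. Both processes are thinnings. Let $V:=N^{-1}\sum y_ty_t^\T$.

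In the first run of a trajectory, $y_t=0$. In the $i$-th block of any later run, $y_t$ is a sum of independent terms with lags $l\ge i$. By \eqref{eq:decay}, each later run contributes at most $C\tau I$ to $N\E V$. There are at most $N/(L\tau)$ later runs, so $\op{\E V}\lesssim1/L$.

For each run $a$, define $X_a:=N^{-1/2}\sum_{t\in a}\xi_t\tilde z_t^\T$. These matrices are independent and centered. Let $X_0:=G'(\E V)^{1/2}$ for an independent copy $G'$ of $G$, and let $Y$ be the sum of $X_0$ and all the $X_a$. Since $\tilde z_t$ and $y_t$ are independent, $N^{-1}\sum\Cov(\tilde z_t)=I-\E V$. Hence $Y$ has the same covariance as $G$. Moreover, $M-Y=N^{-1/2}\sum\xi_ty_t^\T-X_0$. Lemma~\ref{lem:mart}, \eqref{eq:cov} and \eqref{eq:comp} give
\begin{equation}\label{eq:MY}
\Lp{f_0(M-Y)}{2}\lesssim\nu\mu_{f_0}\big(L^{-1}+\nu^2\sqrt{d/n}\big)^{1/2}\lesssim\nu^2(k/n)^{1/8}\mu_{f_0}.
\end{equation}

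\emph{Step 3: Gaussian replacement.} Suppose run $a$ has $L_a\le L$ blocks. Lemmas~\ref{lem:local} and~\ref{lem:thin} give $\se{\ip\Theta{X_a}}\le b_a\norm\Theta_F$ with $b_a=C\nu^2\sqrt{L_a/n}$. Write $X_0$ as a sum of $\lceil n\rceil$ i.i.d.\ Gaussian matrices, each with $b_a\lesssim n^{-1/2}$. Over all summands of $Y$, we then have $\sum_ab_a^2\lesssim\nu^4$ and $\max_ab_a\lesssim\nu^2\sqrt{L/n}$. Lemma~\ref{lem:lind} applies with
\[
\delta^{1/3}\lesssim\nu^2(kL/n)^{1/6}\lesssim\nu^2(k/n)^{1/8}.
\]
Together with \eqref{eq:MY}, this proves \eqref{eq:goalM}.
\end{proof}

\section{Supporting Proofs for the Lower Bound}\label{app:lb}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
\emph{The instance.} Let $J$ be the permutation matrix that swaps coordinates $i$ and $s+i$ for $i\le s$ and fixes the others. Put $a:=\sqrt{1-1/h}$, $K:=d^2$ and
\[
P:=\diag(KI_s,K^{-1}I_s,I_{d-2s}),\qquad A:=aPJP^{-1},\qquad w_t\sim\mathsf N(0,P^2).
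\]
Then $\op{A^k}\le K^2a^k$, and $\bar x_t:=P^{-1}x_t$ obeys $\bar x_{t+1}=aJ\bar x_t+\xi_t$. Hence $\Sigma_t=\sigma_tP^2$ and $\Sigma_\infty=hP^2$, where
\[
\sigma_t:=h(1-a^{2t}),\qquad\tfrac12\min\{t,h\}\le\sigma_t\le\min\{t,h\}.
\]
These bounds give $h/4\le\tau\le h$ and $\Gamma_T=gP^2$ with $g\le h$. Both $P^2$ and $P^{-2}$ have effective rank in $[s,s+1]$, so $r\in[s,s+1]$.

For a matrix $X$, let $X_\star$ be its submatrix with rows $1,\dots,s$ and columns $s+1,\dots,2s$. The map $X\mapsto PXP^{-1}$ multiplies $X_\star$ by $K^2$ and every other entry by at most $K$.

\emph{The bias.} We have $\E[ME]=\E[MS]$, and terms from different trajectories have mean zero. Within a trajectory, $\E[\xi_t\bar x_t^\T\bar x_{t+k}\bar x_{t+k}^\T]$ vanishes for $k\le0$. For $k\ge1$, we have $\E[\xi_t\bar x_{t+k}^\T]=(aJ)^{k-1}$ and $\E[\bar x_t\bar x_{t+k}^\T]=\sigma_t(aJ)^k$. The Gaussian fourth moment formula then gives
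\[
\E[\xi_t\bar x_t^\T\bar x_{t+k}\bar x_{t+k}^\T]=\sigma_ta^{2k-1}\big(J+\tr(J^k)J^{k-1}\big).
\]
Since $J_\star=I_s$ and $I_\star=0$, it follows that $(\E[ME])_\star=\beta I_s$, where
\[
\beta=\frac{m}{(Ng)^{3/2}}\sum_{k=1}^{T-1}\sum_{t=1}^{T-k}\sigma_ta^{2k-1}\big(1+d\,\mathbf 1\{k\text{ even}\}\big).
\]
Keep only the even $k\le\max\{2,h/2\}$. There are at least $h/8$ of them, and each satisfies $T-k\ge T/3$ and $a^{2k-1}\ge(1-1/h)^h\ge1/4$. Also $\sigma_t\ge th/(2T)$ for $t\le T$. Hence
\[
\beta\gtrsim\frac{m\,d\,Th^2}{(Nh)^{3/2}}=d\sqrt{\frac hN}\ge\frac d{\sqrt n}.
\]
By \eqref{eq:R}, $\op{\E R'}\lesssim d^{3/2}/n$, so $\op{\E R'}\le\beta/2$ when $n\ge Cd$. By \eqref{eq:exp}, all singular values of $(\E R)_\star$ are then at least $\beta/2$.

\emph{Comparison with $\gamma$.} Let $\Pi_s$ be an orthogonal projection of rank $s$. Passing to a submatrix does not increase a unitarily invariant norm, and $\E M=0$. Thus
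\[
\sqrt{Ng}\,\norm{\E\hat A-A}=\norm{P(\E R)P^{-1}}\ge\tfrac12K^2\beta\,\norm{\Pi_s}.
\]
To bound $PGP^{-1}$, separate the entries of $G_\star$ and apply $\norm X\le\sqrt d\,\norm X_F\norm{\Pi_s}$ to the rest. This gives
\[
\sqrt{Ng\gamma}\le\big(K^2\Lp{G_\star}{2}+Kd^{3/2}\big)\norm{\Pi_s}\lesssim K^2\sqrt s\,\norm{\Pi_s}.
\]
So $\norm{\E\hat A-A}^2/\gamma\gtrsim\beta^2/s\gtrsim d^2/(rn)$, and Jensen's inequality gives the bound on $\cR$.

In Frobenius norm, $\E f(R)^2\ge f(\E R)^2\gtrsim\frac{d^2}{rn}\E f(G)^2$. If $s\le cd$, this dominates the error term in \eqref{eq:Fexp}, so $\cR_F-1\gtrsim d^2/(rn)$. The reverse inequality is Theorem~\ref{thm:F}.
\end{proof}

\section{Supporting Proofs for the Unbiased Estimator}\label{app:unb}

\begin{proof}[Proof of Theorem~\ref{thm:unb}]
Fix one half of the trajectories. Let $S_t$ and $S_t'$ be the averages of $z_tz_t^\T$ over this half and over the other half. Let $\bar S$ and $\bar S'$ be their averages over $t$. Define
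\[
W_t:=S_t^{-1}S_t'\bar S'^{-1}-I=S_t^{-1}(S_t'-S_t)\bar S'^{-1}+(\bar S'^{-1}-I).
\]
The matrix weights in the definition of $\check A$ sum to the identity. Therefore
\[
\sqrt N(\check A-A)=B_1(M+R_1+R_2)B_2,\qquad R_1:=\frac1{\sqrt N}\sum_{\text{this half}}\xi_t(W_t^\T z_t)^\T,
\]
and $R_2$ is the same expression with the halves exchanged. Reveal the other half first, and then reveal the noise of this half in order of time. Then $W_t^\T z_t$ is known before any noise at time $t$ in this half. So $R_1$ is a sum of the kind treated in Lemma~\ref{lem:mart}, with $V=(2T)^{-1}\sum_tW_t^\T S_tW_t$.

Let $\Omega_t:=\Cov(z_t)$, so that $T^{-1}\sum_t\Omega_t=I$. Put $\tilde S_t:=\Omega_t^{-1/2}S_t\Omega_t^{-1/2}$, define $\tilde S_t'$ likewise, and let $\zeta_t:=\op{\tilde S_t'-\tilde S_t}^2\op{\tilde S_t^{-1}}$. Then $(S_t'-S_t)S_t^{-1}(S_t'-S_t)\preceq\zeta_t\Omega_t$, and so
\begin{equation}\label{eq:V}
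V\preceq\bar S'^{-1}\Big(\frac1T\sum_t\zeta_t\Omega_t\Big)\bar S'^{-1}+(\bar S'^{-1}-I)\bar S(\bar S'^{-1}-I).
\end{equation}

Set $\eta:=\nu^4d/m$. We may apply Lemma~\ref{lem:mom} and \eqref{eq:cov} to $m/2$ trajectories with $T=1$ and noise distributed as $x_t$, since \eqref{eq:sb1} is Assumption~\ref{as:sb} for that problem. The lemma gives $\Lp{\zeta_t}{16}\lesssim\eta$. Markov's inequality and \eqref{eq:cov} with $p=d$ give $\Pr(\zeta_t>C\eta)\le2e^{-d}$. By H\"older's inequality,
\[
\Lp{(\zeta_t-C\eta)_+}{8}\lesssim\eta e^{-d/16}\lesssim\eta/d .
\]
It follows that
\[
\Big\lVert\frac1T\sum_t\zeta_t\Omega_t\Big\rVert_{L^8}\le C\eta+\frac1T\sum_t\tr(\Omega_t)\,\Lp{(\zeta_t-C\eta)_+}{8}\lesssim\eta .
\]
Apply Lemma~\ref{lem:mom} to $\bar S$ and $\bar S'$ as well. Then \eqref{eq:V} and H\"older's inequality give $\Lp{V}{4}\lesssim\eta$. In particular, the summands of $R_1$ are integrable martingale differences. The same holds for $R_2$, so $\E\check A=A$. By Lemma~\ref{lem:mart}, every norm $f$ satisfies
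\[
\Lp{f(R_1+R_2)}{2}\lesssim\nu^3\sqrt{d/m}\;\mu_f .
\]
The risk bounds now follow from the triangle inequality, Proposition~\ref{prop:M} and $n\ge m$. In Frobenius norm, we use $\E f(M)^2=\E f(G)^2$ in place of the proposition.
\end{proof}

\section{Miscellaneous Technical Facts}\label{app:misc}

\subsection{Gaussian comparison for martingales}

Suppose a random vector $X$ satisfies $\E e^{\ip\theta X}\le e^{\sigma^2|\theta|^2/2}$ for all $\theta$. The comparison theorem \cite[Theorem 1.1]{vH} states that $\E\Phi(X)\le\E\Phi(C\sigma G)$ for every convex $\Phi$, with $C$ universal. Together with Gaussian concentration, it gives, for every seminorm $f$ and $p\ge1$,
\begin{equation}\label{eq:comp}
\Lp{f(X)}{p}\lesssim\sigma\sqrt p\,\mu_f .
\end{equation}

\begin{lem}\label{lem:mart}
Let $(\xi_j)$ be a finite adapted sequence of whitened noise vectors, each independent of the past. Let $\Lambda_j$ be predictable linear maps from $\R^d$ to a Euclidean space, and put $V:=\sum_j\Lambda_j\Lambda_j^*$. For every seminorm $f$ and $p\ge1$,
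\[
\Big\lVert f\Big(\sum_j\Lambda_j\xi_j\Big)\Big\rVert_{L^p}\lesssim\nu\sqrt p\,\mu_f\,\Lp{V}{2p}^{1/2}.
\]
If $\Lambda_j\xi=\xi y_j^\T$, then $V$ may be replaced by $\sum_jy_jy_j^\T$, which has the same operator norm.
\end{lem}

\begin{proof}
For $\lambda>0$, let $X_\lambda$ be the sum of those $\Lambda_j\xi_j$ for which $\op{\sum_{i\le j}\Lambda_i\Lambda_i^*}\le\lambda$. This condition is predictable, and the retained terms satisfy $\sum_j|\Lambda_j^*\theta|^2\le\lambda|\theta|^2$. The exponential supermartingale from Assumption~\ref{as:sg} gives $\E e^{\ip\theta{X_\lambda}}\le e^{\nu^2\lambda|\theta|^2/2}$.

We may assume $0<\Lp{V}{2p}<\infty$. Let $\lambda_i:=2^i\Lp{V}{2p}$, and let $\mathcal E_i$ be the event that $i\ge0$ is the least index with $\op V\le\lambda_i$. On $\mathcal E_i$ the full sum equals $X_{\lambda_i}$. Markov's inequality gives $\Pr(\mathcal E_i)^{1/(2p)}\le2^{1-i}$. By H\"older's inequality and \eqref{eq:comp}, the norm in question is at most
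\[
\sum_{i\ge0}2^{1-i}\Lp{f(X_{\lambda_i})}{2p}\lesssim\nu\sqrt{p\lambda_0}\,\mu_f\sum_{i\ge0}2^{-i/2}.\qedhere
\]
\end{proof}

\subsection{Gaussian replacement with relative error}

\begin{lem}\label{lem:lind}
Let $X_a$ be finitely many independent centered random vectors whose sum $Y$ has identity covariance. Suppose $\se{\ip\theta{X_a}}\le b_a|\theta|$ for all $\theta$. Let $f=\max_{\theta\in\cT}\ip\theta\cdot$ for a symmetric set with $|\cT|\le2^k$, $k\ge1$. If $\delta:=\sqrt k\,(\max_ab_a)\sum_ab_a^2\le c$, then
\[
\big|\Lp{f(Y)}{2}-\Lp{f(G)}{2}\big|\lesssim\delta^{1/3}\mu_f .
\]
\end{lem}

\begin{proof}
Write $\mu:=\mu_f$ and $K:=\delta^{-1/3}\ge1$, and let $\Delta(\cdot)$ denote Euclidean diameter. The covariance condition forces $\sum_ab_a^2\gtrsim1$. So $K\sqrt k\max_ab_a\lesssim\delta^{2/3}$ is as small as we need.

\emph{Step 1: smoothing.} The majorizing measure theorem \cite[Chapter 2]{Tal} provides nested partitions $\mathcal A_0=\{\cT\},\mathcal A_1,\dots$ of $\cT$ with $|\mathcal A_j|\le2^{2^j}$, such that every decreasing chain of cells $P_j\in\mathcal A_j$ satisfies
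\begin{equation}\label{eq:mm}
\sum_j2^{j/2}\Delta(P_j)\lesssim\mu .
\end{equation}
We may use singletons from the first level with $2^j>k$ onwards. View the cells as a tree, and end each branch at its first singleton. At a leaf $P=\{\theta\}$, put $F_P:=\ip\theta\cdot$. At an interior node $P$ of level $j$, with children $P'$, put
\[
\beta_P:=\frac{K2^{j/2}}{\Delta(P)},\qquad F_P:=\frac1{\beta_P}\log\sum_{P'}e^{\beta_PF_{P'}}.
\]
Each $F_P$ is smooth and convex, and $0\le F_P-\max_{P'}F_{P'}\le2^{j+1}/\beta_P$. By \eqref{eq:mm}, the function $F$ at the root satisfies
\begin{equation}\label{eq:soft}
0\le F-f\lesssim\mu/K .
\end{equation}

\emph{Step 2: increments.} Fix a point $x$, and a point $\theta_P\in P$ for each node. Let $h$ be a random vector with $\se{\ip\theta h}\le b|\theta|$ for all $\theta$, where $bK\sqrt k\le c$. Put $\varphi_P(s):=F_P(x+sh)-F_P(x)-s\ip{\theta_P}h$. We claim that
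\begin{equation}\label{eq:inc}
\se{\varphi_P(s)}\le2|s|\,b\,\Delta(P)\qquad(|s|\le2).
\end{equation}
After rescaling $h$ we may take $s=1$. The claim is trivial at the leaves, and we induct towards the root. Fix an interior node $P$ and put $\lambda:=1/(2b\Delta(P))$. For $Q$ equal to $P$ or below it, let $D_Q:=F_Q(x+h)-F_Q(x)-\ip{\theta_P}h$.

If $\Delta(Q)>\Delta(P)/2$, then $\beta_Q\le2K\sqrt k/\Delta(P)\le\lambda$. Now $e^{\beta_QD_Q}$ is a deterministic convex combination of the $e^{\beta_QD_{Q'}}$ over the children $Q'$. The function $y\mapsto\max\{y^{\lambda/\beta_Q},y^{-\lambda/\beta_Q}\}$ is convex on $(0,\infty)$. So $e^{\lambda|D_Q|}$ is at most the same combination of the $e^{\lambda|D_{Q'}|}$.

Iterating, $e^{\lambda|D_P|}$ is at most a deterministic convex combination of variables $e^{\lambda|D_Q|}$ with $\Delta(Q)\le\Delta(P)/2$. For these nodes, the induction hypothesis gives $\se{D_Q}\le2b\Delta(Q)+b|\theta_Q-\theta_P|\le1/\lambda$. Hence $\E e^{\lambda|D_P|}\le2$, which is \eqref{eq:inc}.

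By convexity, $-\varphi_P(-1)\le\varphi_P'(s)\le\varphi_P(2)-\varphi_P(1)$ for $s\in[0,1]$. Therefore
\begin{equation}\label{eq:der}
\Big\lVert\sup_{s\in[0,1]}|\varphi_P'(s)|\Big\rVert_{\psi_1}\le8b\Delta(P).
\end{equation}

\emph{Step 3: derivatives.} In this step, functions are evaluated at $x+sh$, dots denote derivatives in $s$, and suprema are over $s\in[0,1]$. For an edge $(P,P')$, put $\pi:=e^{\beta_P(F_{P'}-F_P)}$ and $u:=\dot F_{P'}-\dot F_P$. Then $\dot\pi=\beta_Pu\pi$, $\sum_{P'}\pi=1$ and $\sum_{P'}\pi u=0$. Differentiating $\dot F_P=\sum_{P'}\pi\dot F_{P'}$ gives
\[
\ddot F_P=\sum_{P'}\pi\big(\ddot F_{P'}+\beta_Pu^2\big),\qquad
\dddot F_P=\sum_{P'}\pi\big(\dddot F_{P'}+3\beta_Pu\ddot F_{P'}+\beta_P^2u^3\big).
\]
Let $\langle\cdot\rangle_s$ denote the average over root-to-leaf paths $P_0,P_1,\dots$ with transition probabilities $\pi$. Write $\beta_j$ and $u_j$ for the quantities on the edge $(P_j,P_{j+1})$. Unrolling the recursions,
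\[
\ddot F=\Big\langle\sum_j\beta_ju_j^2\Big\rangle_s,\qquad
|\dddot F|\le3\Big\langle\sum_j\beta_j|u_j|\cdot\sum_j\beta_ju_j^2\Big\rangle_s .
\]

For a fixed path, let $\eta_j:=\sup_s|u_j|$, $H_1:=\sum_j\beta_j\eta_j$ and $H_2:=\sum_j\beta_j\eta_j^2$. By \eqref{eq:der}, $\se{\eta_j}\le17b\Delta(P_j)$. Using $2^j\le k$ and \eqref{eq:mm}, we get
\[
\se{H_1}\lesssim bK\sqrt k,\qquad\Lp{e^{H_1}}{4}\le2,\qquad\Lp{H_2}{4}\lesssim b^2K\mu .
\]
The logarithm of the path probability has derivative $\sum_j\beta_ju_j$. So this probability at $s$ is at most $e^{H_1}$ times its value at $0$, which is deterministic. Thus
\[
\sup_s\ddot F\le\langle e^{H_1}H_2\rangle_0,\qquad\sup_s|\dddot F|\le3\langle e^{H_1}H_1H_2\rangle_0 .
\]
By symmetry and \eqref{eq:mm}, every $\theta\in\cT$ has $|\theta|\le\Delta(\cT)\lesssim\mu$. Hence \eqref{eq:der} gives $\se{\sup_s|\dot F|}\lesssim b\mu$. Also $0\le F(x+sh)\le F(x)+\sup_s|\dot F|$. The third derivative of $F^2$ is $2F\dddot F+6\dot F\ddot F$, so H\"older's inequality yields
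\begin{equation}\label{eq:d3}
\E\sup_s\Big|\frac{d^3}{ds^3}F(x+sh)^2\Big|\lesssim b^3K^2\sqrt k\,\mu\,\big(F(x)+\mu\big).
\end{equation}

\emph{Step 4: replacement.} Let $G_a$ be independent centered Gaussians with the covariances of the $X_a$, independent of the $X_a$. They satisfy the same $\psi_1$ bounds up to a constant, and their sum is distributed as $G$. Replace the $X_a$ by the $G_a$ one at a time. At step $a$, condition on $x=\sum_{a'<a}G_{a'}+\sum_{a'>a}X_{a'}$. Jensen's inequality and \eqref{eq:soft} give $\E F(x)\lesssim\E f(Y)+\mu$. The Taylor expansions of $F^2$ at $x$ agree in expectation up to second order. Summing \eqref{eq:d3} over $a$,
\[
\big|\E F(Y)^2-\E F(G)^2\big|\lesssim K^2\delta\mu\big(\E f(Y)+\mu\big)\le K^2\delta\mu\big(\Lp{F(Y)}{2}+\Lp{F(G)}{2}\big).
\]
Hence $|\Lp{F(Y)}{2}-\Lp{F(G)}{2}|\lesssim K^2\delta\mu$. By \eqref{eq:soft}, the total error is $\lesssim(K^2\delta+K^{-1})\mu=2\delta^{1/3}\mu$.
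\end{proof}

\end{document}
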